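# The Price of Separating Denoising from Multivariate Regression: Two Square-Root Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much can be lost when images from $n$ subjects are denoised, and regressed on $p$ predictors, in two separate steps. The errors are Gaussian with an arbitrary known spatial covariance, and the subjects' mean images obey a mean-square bound in an arbitrary seminorm. For every design, the best method that denoises first is within a factor $C\sqrt n$ of the joint minimax risk. The best method that regresses first and then denoises the fitted images is within $C\sqrt p$. For a common mean in a convex class we find the worst-case price of denoising first exactly: it is $\sqrt n$ when $n$ is a perfect square.

Total variation attains both laws under white noise and well-spread designs, on sufficiently large grids of dimension at least three. In that setting Graph-Fused Multivariate Regression has, up to constants, the largest advantage over two-step methods that any seminorm allows. Finally, for white noise and images with $M$ voxels, the worst-case price of regressing first is $\min\{\sqrt p,M^{1/3}\}$ up to factors logarithmic in $M$.

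## 1 Introduction

Imaging and wearable-device studies record a noisy curve or image for each participant, and ask how it depends on a few scalar covariates. The analysis must remove noise across voxels and pool information across subjects. In practice these tasks are often carried out one after the other.

Liu, Yan, Merikangas and Shou [1] proposed to do both at once. Their Graph-Fused Multivariate Regression (GFMR) penalizes the total variation (TV) of every subject's fitted image. It outperformed both orders of the two-step analysis in their simulations. In one setting, raising the sample size from 25 to 100 lowered the error of GFMR from 0.265 to 0.126, while the error of denoising followed by regression moved only from 0.275 to 0.259. They attributed the advantage to simultaneous estimation, but their theory does not compare the methods. The two-step methods might only need better denoisers, or separating the steps might carry an unavoidable cost.

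We determine the worst case of this cost, allowing all measurable denoisers and all seminorm penalties. Denoising first costs at most order $\sqrt n$ in minimax risk, and regressing first costs at most order $\sqrt p$. Neither bound depends on the penalty, the design, the image size or the Gaussian noise covariance, and neither can be improved.

The main obstacle is that regression averages away the variance of a denoiser but not its bias. We therefore convert any denoiser into one with small bias. We mix the noisy image with independent reference images, denoise the mixture, and subtract the references. Convexity keeps the mixture in the class. Independence forces the ingredients to share the squared bias, so the real image receives only its own share.

Section 4 gives the model and this construction. Section 5 presents the exact law for a common mean (Theorem 1), the two laws for regression (Theorem 2), their attainment by TV (Theorem 3), and the dependence on the image size (Theorem 4).

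## 2 Other Relevant Works

Rates for TV denoising of a single image on a grid were obtained in [2, 3]. Our bound for GFMR uses the inverse scaling factor of [2].

Denoising first is a form of one-shot averaging. Averages of particular local estimators are efficient in some regimes and inefficient in others [4–8]. Two lines of work optimize over all local rules, and they are the closest to ours. Polyanskiy and Wu [9] showed by convex duality that averages are minimax up to a constant for a *scalar* linear functional over a convex class of distributions. Low [10] and Derumigny and Schmidt-Hieber [11] proved bias–variance lower bounds in specific models, including sparse means in [11]. Our Lemma 4 is a truncated change-of-measure bound of the latter kind. To our knowledge, an upper bound of the form of Theorem 1, for the whole vector and every convex class, is new.

For sparse multi-task problems, joint estimation is known to remove a logarithmic factor [12]. This effect underlies the $\sqrt p$ gap in Theorem 3. Theorem 4 shows that for other norms the gain can be a power of the dimension, and identifies the largest power.

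Several tools are borrowed. The analysis of mixing uses Hájek's projection [13], and the construction resembles mixup [14]. Lemma 3 is a variant of Lepski's method [15]. Theorem 4 uses Pisier's inequality [17], lower bounds from Kolmogorov widths as in [18], Gluskin-type random polytopes [19], and greedy approximation [20].

## 3 Notations and Operations

Images are vectors in $\mathbb R^M$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The variance of a random vector is $\operatorname{Var}Z=E\|Z-EZ\|^2$. The constants $c,C>0$ are absolute unless stated otherwise, and $\asymp$ denotes equality up to constants.

Let $\xi,\xi'$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite. A *denoiser* is any measurable $f:\mathbb R^M\to\mathbb R^M$. Its squared bias and variance are
$$b_f(\theta)=\|Ef(\theta+\xi)-\theta\|^2,\qquad v_f(\theta)=\operatorname{Var}f(\theta+\xi),$$
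taken to be infinite if there is no second moment. Both are convex in $f$. For $K\subset\mathbb R^M$ and $0<t\le1$, define
$$r(K,t)=\inf_\delta\sup_{\theta\in K}E\|\delta(\theta+\sqrt t\,\xi)-\theta\|^2,\qquad \bar r(K,t)=\inf_f\sup_{\theta\in K}\{b_f(\theta)+t\,v_f(\theta)\}.$$
Given $n$ independent images $Y_i\sim\mathcal N(\theta,\Sigma)$, the minimax risk is $r(K,1/n)$. The minimax risk among averages $n^{-1}\sum_if(Y_i)$ is $\bar r(K,1/n)$.

For $0<\alpha\le1$, let $T_\alpha F(z)=EF(\alpha z+\sqrt{1-\alpha^2}\,\xi')$. Then $T_\alpha T_{\alpha'}=T_{\alpha\alpha'}$, the mean of $F(\xi)$ is preserved, and
$$\operatorname{Var}T_\alpha F(\xi)\le\alpha^2\operatorname{Var}F(\xi),\qquad \big(E\|T_{1/\sqrt3}F(\xi)\|^4\big)^{1/2}\le E\|F(\xi)\|^2. \tag{1}$$
The first inequality follows from the Hermite expansion. The second is Nelson's hypercontractive inequality [16] applied to $\|F\|$.

## 4 Model and Inference

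### 4.1 Regression Model

We observe
$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\Gamma^TX_i,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\qquad i=1,\dots,n.$$
The design $X\in\mathbb R^{n\times p}$ has rank $p$ and no zero row. Stack the images as the rows of $Y$ and $\mu=X\Gamma$. Let $H$ be the hat matrix, with leverages $h_i=H_{ii}$, so that $\sum_ih_i=p$.

Let $J$ be a seminorm on $\mathbb R^M$ with unit ball $K$. As in [1], regularity is imposed on the subjects' mean images. We use the mean-square class
$$\Theta=\Big\{\mu=X\Gamma:\ \frac1n\sum_iJ(\mu_i)^2\le1\Big\}.$$
The risk of $\hat\mu$ is $\sup_{\mu\in\Theta}n^{-1}E\|\hat\mu-\mu\|^2$. We compare its infimum over three families.

- **Joint estimation**, $R_{\rm joint}$: all estimators.
- **Denoise, then regress**, $R_{\rm DR}$: $\hat\mu=HF$, where $F$ has rows $f_i(Y_i)$.
- **Regress, then denoise**, $R_{\rm RD}$: $\hat\mu_i=\delta_i((HY)_i)$.

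The denoisers may depend on $i$, $X$, $J$ and $\Sigma$. The second family contains the method TV_OLS of [1]. The third is a version of their OLS_TV that does not depend on how the covariates are coded: it denoises fitted images, which are the coefficient maps in a one-way layout with indicator coding. Multiplying its output by $H$ yields an estimate of $\Gamma$ and cannot increase the loss. Our lower bounds for $R_{\rm RD}$ concern the family as defined, without this third step.

For a graph with incidence matrix $D\in\mathbb R^{M\times m}$, the GFMR estimator solves
$$\min_\Gamma\ \tfrac12\|Y-X\Gamma\|^2+\lambda\|X\Gamma D\|_1. \tag{P}$$

### 4.2 Algorithm

Algorithm 1 turns a denoiser designed for the noise $\xi/s$ into one for the noise $\xi$.

> **Algorithm 1** (Bias reduction by mixing)
>
> 1. **Input:** a denoiser $\delta$, a scale $s\ge1$, a finitely supported prior $\pi$, and weights $\alpha_1,\dots,\alpha_k\in(0,1]$.
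> 2. Let $\theta_1,\dots,\theta_k\sim\pi$ be independent of each other and of $\xi,\xi'$. Put $W=\sum_j\alpha_j\theta_j$, $W_j=W-\alpha_j\theta_j$, and $\bar e=E[s\,\delta((W+\xi)/s)-W]$.
> 3. For each $j$, put
> $$f_j(y)=\frac1{\alpha_j}E\Big[s\,\delta\Big(\frac{\alpha_jy+\sqrt{1-\alpha_j^2}\,\xi'+W_j}{s}\Big)-W_j-\bar e\Big].$$
> 4. **Output:** $f=w^{-1}\sum_j\alpha_j^2f_j$, where $w=\sum_j\alpha_j^2$.

**Lemma 1.** *Suppose that $E\|\delta(\theta+\xi/s)-\theta\|^2\le\varphi(\theta)$ for all $\theta$, and that $E\varphi(W/s)<\infty$. Then the output of Algorithm 1 satisfies*
$$w\,E_\pi b_f+E_\pi v_f\le s^2E\varphi(W/s).$$

The proof is in Appendix A.

## 5 Theoretical Results

The proofs for this section are in Appendix B. We begin with a common mean. For $x\ge1$, define
$$\kappa(x)=\frac{x}{\lfloor\sqrt x\rfloor+(\sqrt x-\lfloor\sqrt x\rfloor)^2}.$$
Then $\sqrt x\le\kappa(x)\le\sqrt x+1/3$, and $\kappa(x)=\sqrt x$ at perfect squares.

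**Theorem 1 (Exact price of denoising first).**

*(a) Let $x\ge1$ and let $\varphi:\mathbb R^M\to[0,\infty]$ be convex. Suppose that some denoiser satisfies $E\|\delta(\theta+\xi/\sqrt x)-\theta\|^2\le\varphi(\theta)$ for all $\theta$. Then some denoiser $f$ satisfies*
$$\frac{b_f(\theta)}{\kappa(x)}+\frac{v_f(\theta)}{x}\le\varphi(\theta)\qquad\text{for all }\theta.$$
*In particular, $\bar r(K,1/x)\le\kappa(x)\,r(K,1/x)$ for every convex set $K$.*

*(b) For every integer $n\ge1$,*
$$\sup\frac{\bar r(K,1/n)}{r(K,1/n)}=\kappa(n).$$
*The supremum is over all $M$, all $\Sigma$, and all convex $K\subset\mathbb R^M$ with more than one point.*

**Remark 1.** Shrinking $K$ towards one of its points gives only the factor $n$. Convexity is what halves the exponent. For the nonconvex class of vectors with at most one nonzero entry and $\Sigma=I$, the ratio is at least $n-o(1)$ as $M\to\infty$.

To treat regression, we recall a standard property of seminorms.

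**Definition 1 (Type).** Let $1\le q\le2$ and $\tau\ge1$. The seminorm $J$ has *type $q$ with constant $\tau$* if, for all finite families $(\theta_j)$ and independent random signs $\sigma_j$,
$$EJ\Big(\sum_j\sigma_j\theta_j\Big)^2\le\tau^2\Big(\sum_jJ(\theta_j)^q\Big)^{2/q}.$$

Every seminorm has type 1 with constant 1.

**Theorem 2 (Two square-root laws).** *For every seminorm, design and covariance,*
$$R_{\rm DR}\le C\sqrt n\,R_{\rm joint},\qquad R_{\rm RD}\le C\sqrt p\,R_{\rm joint}.$$
*More precisely, let $B=r(K,p/n)$ and let $J$ have type $q$ with constant $\tau$. Then*
$$R_{\rm RD}\le CB,\qquad R_{\rm DR}\le C\tau^2(n/p)^{1-q/2}B,\qquad B\le C\tau^2p^{1-q/2}R_{\rm joint}. \tag{2}$$

**Remark 2.** A spline-type seminorm $J(\theta)=\|A\theta\|$ has type 2 with constant 1. Both two-step families are then minimax up to a constant. TV lies at the opposite extreme, as we show next.

**Definition 2 (Well-spread design).** A design is *$c_0$-well-spread* if $\operatorname{span}(X)$ contains the constant vector, $\min_ih_i\ge c_0p/n$, and $\|z\|_1\ge c_0\sqrt n\,\|z\|$ for all $z\in\operatorname{span}(X)$.

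Such designs exist, with entries $\pm1$ and an absolute $c_0$, whenever $n\ge Cp$ (Appendix B.4).

**Theorem 3 (Total variation attains both laws).** *Let $\Sigma=I$, let $X$ be $c_0$-well-spread, and let $D$ be the incidence matrix of the $d$-dimensional cubic grid on $M$ vertices, $d\ge3$. Put $L=\log M$ and $J(\theta)=\|D^T\theta\|_1/V$. Assume that $L\ge8d^2\log(2n)$ and $\sqrt L\le V\le M^{1-1/d}$. Then*
$$R_{\rm DR}\asymp V\sqrt L,\qquad R_{\rm RD}\asymp V\sqrt{pL/n}.$$
*The estimator (P) with $\lambda=C\sqrt{(p+L)/n}$ has risk at most $C'V\sqrt{(p+L)/n}$. All constants depend only on $d$ and $c_0$.*

**Corollary 1.** *If in addition $L\ge p$, then GFMR is minimax up to a constant, and*
$$R_{\rm DR}\asymp\sqrt n\,R_{\rm joint},\qquad R_{\rm RD}\asymp\sqrt p\,R_{\rm joint}.$$

**Remark 3.** In the range of Theorem 3, more subjects do not improve the rate of denoising first, whatever the denoisers. This agrees with the plateau observed in [1]. The bound for GFMR holds on the larger class $\|X\Gamma D\|_1\le nV$.

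Corollary 1 needs $M$ to be exponential in $p$. The last theorem shows that, for general norms, $M$ of order $p^{3/2}$ is necessary and sufficient for the $\sqrt p$ gap, up to logarithms.

**Theorem 4 (Dependence on the image size).** *Let $\Sigma=I$. Let $G(p,M)$ be the supremum of $R_{\rm RD}/R_{\rm joint}$ over all $n$, all designs of rank $p$, and all seminorms on $\mathbb R^M$. Then*
$$\frac{c\,\min\{\sqrt p,\ M^{1/3}\}}{\sqrt{\log 2M}}\ \le\ G(p,M)\ \le\ C\min\big\{\sqrt p,\ M^{1/3}(\log2M)^{2/3}\big\}.$$

## 6 Conclusion

Separating denoising from regression has a worst-case price of order $\sqrt n$ or $\sqrt p$, depending on the order of the steps. Both prices are constant for quadratic penalties, and both are paid in full for TV on large three-dimensional grids with well-spread designs. When $p$ is bounded, regressing first is minimax up to a constant for every seminorm.

The upper bounds are existence statements. The denoisers use $\Sigma$, and we do not claim that they can be computed efficiently for every $J$. It also remains to close the logarithmic gap in Theorem 4, and to reduce the exponential number of subjects used in its example.

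## Appendix A: Proofs in Section 4

**Proof of Lemma 1.** Let $e=s\,\delta((W+\xi)/s)-W-\bar e$. Then $Ee=0$ and $E\|e\|^2\le s^2E\varphi(W/s)$. Put $G_{j,\theta}(z)=E[e\mid\theta_j=\theta,\ \xi=z]$. Substituting $y=\theta+z$ in step 3 gives
$$f_j(\theta+z)-\theta=\alpha_j^{-1}\,T_{\alpha_j}G_{j,\theta}(z).$$

Write $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$. By (1) and the convexity of the variance,
$$\alpha_j^2b_{f_j}(\theta)=\|E[e\mid\theta_j=\theta]\|^2,\qquad v_{f_j}(\theta)\le\operatorname{Var}G_{j,\theta}(\xi)\le E[\operatorname{Var}(e\mid\boldsymbol\theta)\mid\theta_j=\theta].$$

The spaces of centered functions of $\theta_j$, for $j=1,\dots,k$, are mutually orthogonal. The projections of $E[e\mid\boldsymbol\theta]$ onto them are the $E[e\mid\theta_j]$. Convexity in $f$ and Bessel's inequality therefore give
$$wE_\pi b_f\le\sum_jE\|E[e\mid\theta_j]\|^2\le E\|E[e\mid\boldsymbol\theta]\|^2,\qquad E_\pi v_f\le E\operatorname{Var}(e\mid\boldsymbol\theta).$$
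The two right-hand sides add up to $E\|e\|^2$. ∎

## Appendix B: Proofs in Section 5

### B.1 Auxiliary lemmas

The first lemma is a form of the minimax theorem.

**Lemma 2.** *Let $w>0$, $\rho_f=wb_f+v_f$, and $\psi:S\to[0,\infty)$ with $S\subset\mathbb R^M$. Suppose that every finitely supported prior $\pi$ on $S$ admits an $f$ with $E_\pi\rho_f\le E_\pi\psi$. Then a single $f$ has $\rho_f\le\psi$ on $S$.*

**Proof.** Fix $\theta_0\in S$ and let $P_\theta=\mathcal N(\theta,\Sigma)$. For $\eta>0$, consider the convex sets
$$A_{\theta,\eta}=\{f\in L^2(P_{\theta_0}):\rho_f(\theta)\le\psi(\theta)+\eta\}.$$
A convergent sequence in $A_{\theta,\eta}$ has a subsequence that converges almost everywhere. It is bounded in $L^2(P_\theta)$, so it converges weakly there. Since $\rho_f(\theta)$ is convex and continuous on $L^2(P_\theta)$, the limit belongs to $A_{\theta,\eta}$. The sets are therefore closed, and hence weakly closed. The sets $A_{\theta_0,\eta}$ are bounded, and hence weakly compact.

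It remains to check finite intersections. Suppose that one is empty, for a finite set $S_0\ni\theta_0$ and some $\eta$. Separation in $\mathbb R^{S_0}$ gives a prior $\pi$ with $E_\pi(\rho_f-\psi)\ge\eta$ whenever $\rho_f$ is finite on $S_0$. Apply the hypothesis to $(1-\varepsilon)\pi+\varepsilon\,\mathrm{Unif}(S_0)$. This gives $(1-\varepsilon)\eta\le\varepsilon\max_{S_0}\psi$, which fails for small $\varepsilon$. ∎

Taking $w=1$ and $\psi$ constant shows that $r(K,t)$ is attained, and that it is the supremum of the Bayes risks of finitely supported priors.

**Lemma 3.** *Let $K$ be the unit ball of a seminorm $J$, and let $r=r(K,t)$. For every $u>0$, some denoiser satisfies*
$$E\|\delta(\theta+\sqrt{ut}\,\xi)-\theta\|^2\le81\,r\,(u+J(\theta)^2)\qquad\text{for all }\theta\in\mathbb R^M.$$

**Proof.** Rescaling the observation reduces to $u=1$, and absorbing $t$ into $\Sigma$ reduces to $t=1$. Let $\delta_0$ be minimax on $K$. For $l\ge1$ and $s=2^l$, define
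$$\delta_l(y)=sE\,\delta_0\big((y+\sqrt{s^2-1}\,\xi')/s\big).$$
Set $z_0=0$. Let $z_l$ be the projection of $z_{l-1}$ onto the ball $B_l$ with center $\delta_l(y)$ and radius $2^{l+1}\sqrt r$.

Fix $\theta$, let $y=\theta+\xi$, and let $l_0$ be the least $l\ge1$ with $2^l\ge J(\theta)$. For $l\ge l_0$ we have $\delta_l(y)-\theta=sT_{1/s}F(\xi)$, where $F(z)=\delta_0(\theta/s+z)-\theta/s$ and $E\|F(\xi)\|^2\le r$. The mean of this error has norm at most $2^l\sqrt r$. Its centered part $Z_l$ satisfies $(E\|Z_l\|^4)^{1/2}\le3r$, by (1) and the identity $T_{1/s}=T_{1/\sqrt3}T_{\sqrt3/s}$. Consequently
$$\operatorname{dist}(\theta,B_l)\le(\|Z_l\|-2^l\sqrt r)_+\le\frac{\|Z_l\|^2}{2^{l+2}\sqrt r},$$
which has $L^2$ norm at most $3\cdot2^{-l-2}\sqrt r$.

Projections are nonexpansive, so $\|z_l-\theta\|\le\|z_{l-1}-\theta\|+\operatorname{dist}(\theta,B_l)$. Also $\|z_{l_0}-\theta\|\le2^{l_0+2}\sqrt r+\operatorname{dist}(\theta,B_{l_0})$. Summing, for every $l\ge l_0$,
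$$(E\|z_l-\theta\|^2)^{1/2}\le(2^{l_0+2}+1)\sqrt r\le9\max\{1,J(\theta)\}\sqrt r.$$
A single large $l$ serves any finite set of parameters, and Lemma 2 finishes the proof. ∎

**Lemma 4.** *Consider $\mathbb R^N$ with $\Sigma=I$ and standard basis $(e_j)$. Let $0<t\le1$ and $a,u>0$. For a denoiser $f$, let $\rho_0$ be the value of $b_f+tv_f$ at $0$, and let $\rho_1$ be its average over $ae_1,\dots,ae_N$. Then*
$$a(1-e^{-u^2/2})\le\Big(1+\frac{e^{-u^2/4}}{\sqrt t}\Big)\sqrt{\rho_1}+\Big(\frac{e^{a^2/2+au}}{tN}\Big)^{1/2}\sqrt{\rho_0}. \tag{3}$$
*In particular, $\rho_0+\rho_1\ge a^2/20$ if $2\log(2/t)\le a^2\le\frac12\log N$.*

**Proof.** Let $f^{(j)}$ be the $j$th coordinate of $f$. Let $E_j$ and $E_0$ denote expectation at $ae_j$ and at $0$. Under $E_j$, the event $\{y_j>a+u\}$ has probability at most $e^{-u^2/2}$. On its complement, the likelihood ratio of $ae_j$ to $0$ is at most $e^{a^2/2+au}$. Applying Cauchy–Schwarz on each part gives
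$$a-\sqrt{b_f(ae_j)}\le E_jf^{(j)}\le ae^{-u^2/2}+e^{-u^2/4}\big(E_j(f^{(j)}-a)^2\big)^{1/2}+\big(e^{a^2/2+au}E_0(f^{(j)})^2\big)^{1/2}.$$
Average over $j$, and use Jensen's inequality together with $b_f+v_f\le(b_f+tv_f)/t$. This yields (3). Under the last condition, taking $u=a$ gives $a/2\le2\sqrt{\rho_1}+\sqrt{\rho_0}\le\sqrt{5(\rho_0+\rho_1)}$. ∎

For a denoise-first estimator, independence of the rows of $F$ gives
$$E\|HF-\mu\|^2=\|H(EF-\mu)\|^2+\sum_ih_iv_{f_i}(\mu_i). \tag{4}$$

**Lemma 5.** *If $\operatorname{span}(X)$ contains the constant vector, then $R_{\rm DR}\ge\bar r(K,1/n)$ and $R_{\rm RD}\ge r(K,\min_ih_i)$.*

**Proof.** Take $\mu_i=\theta\in K$ for all $i$. We have $H\succeq\mathbf 1\mathbf 1^T/n$, and in particular $h_i\ge1/n$. So (4), divided by $n$, is at least $b_f(\theta)+v_f(\theta)/n$ for $f=n^{-1}\sum_if_i$.

Next, $(HY)_i\sim\mathcal N(\theta,h_i\Sigma)$. With $t=\min_ih_i$, put $\delta(y)=n^{-1}\sum_iE\,\delta_i(y+\sqrt{h_i-t}\,\xi')$. By Jensen's inequality, its risk at noise $\sqrt t\,\xi$ is at most the average risk of the $\delta_i$. ∎

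### B.2 Proof of Theorem 1

(a) Let $s=\sqrt x$. In Algorithm 1, take $\lfloor s\rfloor$ weights equal to 1, and one more weight $s-\lfloor s\rfloor$ if it is positive. Then $\sum_j\alpha_j=s$ and $w=x/\kappa(x)$.

Let $\pi$ be a finitely supported prior on $\{\varphi<\infty\}$. Convexity gives $E\varphi(W/s)\le E_\pi\varphi$, so Lemma 1 gives $E_\pi(wb_f+v_f)\le xE_\pi\varphi$. By Lemma 2, a single $f$ has $wb_f+v_f\le x\varphi$, as claimed. For the last statement, let $\varphi$ equal $r(K,1/x)$ on $K$ and $\infty$ elsewhere, and use $\kappa(x)\ge1$.

(b) The upper bound is part (a). For the lower bound, let $\Sigma=I$, fix $0<\eta<1$, and let $K$ be the $\ell_1$ ball of radius $a=\sqrt{(2-\eta)\log M}$. Inequality (3) with $t=1/n$ and $u=\sqrt a$ gives $\bar r(K,1/n)\ge(1-o(1))a^2$ as $M\to\infty$.

Let $\Lambda^2=1+2\log M$. At unit noise, soft thresholding at $\sqrt{2\log M}$ has risk at most $1+\sum_j\min\{\theta_j^2,\Lambda^2\}$ [21]. On the polytope $\{z\in[0,1]^M:\sum_jz_j\le\sqrt n\}$, the function $\sum_jz_j^2$ is maximized at a vertex, so it is at most $n/\kappa(n)$. Since $a\le\Lambda$,
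$$r(K,1/n)=\frac{r(\sqrt nK,1)}{n}\le\frac1n+\frac{\Lambda^2}{\kappa(n)}.$$
Let $M\to\infty$ and then $\eta\to0$. ∎

For the class in Remark 1, the same lower bound applies, while $r(K,1/n)\le(1+\Lambda^2)/n$.

### B.3 Proof of Theorem 2

It suffices to prove (2), because the first assertion follows by taking $q=\tau=1$.

*Regressing first.* We have $(HY)_i\sim\mathcal N(\mu_i,h_i\Sigma)$. Lemma 3 supplies $\delta_i$ with risk at most $81B(nh_i/p+J(\mu_i)^2)$. Averaging over $i$ gives $R_{\rm RD}\le162B$.

*Denoising first.* The type inequality and Hölder's inequality give
$$EJ\Big(\sum_{j\le k}\sigma_j\theta_j\Big)^2\le\tau^2k^{2/q-1}\sum_{j\le k}J(\theta_j)^2. \tag{5}$$
Fix $i$, and put $t_i=\max\{h_i,p/n\}$ and $s=t_i^{-1/2}$. Lemma 3 supplies a denoiser for the noise $\xi/s$ with risk at most $\varphi_i=81B(nt_i/p+J^2)$. Run Algorithm 1 with $k=\lfloor s^q\rfloor$ unit weights.

If $\pi$ is symmetric, (5) gives $EJ(W/s)^2\le\tau^2E_\pi J^2$. Lemma 1 then yields
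$$E_\pi(kb_f+v_f)\le s^2\tau^2E_\pi\varphi_i.$$
For a general $\pi$, apply this to its symmetrization and replace $f(y)$ by $(f(y)-f(-y))/2$. By convexity, and because $\varphi_i$ is even, the same bound holds for $\pi$.

Since $s^q/2\le k\le s^2\le n/p$, Lemma 2 now provides $f_i$ with
$$b_{f_i}+t_iv_{f_i}\le2\tau^2(n/p)^{1-q/2}\varphi_i.$$
By (4), $E\|HF-\mu\|^2\le\sum_i(b_{f_i}+t_iv_{f_i})(\mu_i)$. Finally, $\sum_i\varphi_i(\mu_i)\le243nB$ on $\Theta$.

*Joint estimation.* Let the columns of $U$ be an orthonormal basis of $\operatorname{span}(X)$, and write $\mu=U\beta$. The sufficient statistic $U^TY$ has independent rows $\mathcal N(\beta_j,\Sigma)$. Thus $nR_{\rm joint}$ is the minimax risk for $\beta$ over the unit ball of the seminorm
$$\mathcal J(\beta)=\Big(\frac1n\sum_iJ((U\beta)_i)^2\Big)^{1/2}.$$
Lemma 3, applied in dimension $pM$, shows that every prior on $\beta$ satisfies
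$$\text{Bayes risk}\le81\,(1+E\mathcal J(\beta)^2)\,nR_{\rm joint}. \tag{6}$$

Choose a prior $\pi$ on $K$ with Bayes risk at least $B/2$ at noise $\sqrt{p/n}\,\xi$. We may take it symmetric, because the Bayes risk is concave in the prior. Let $k=\lfloor p^{q/2}\rfloor$. Put $\beta_j=\sqrt{n/p}\,\theta_j$ for $j\le k$, with independent $\theta_j\sim\pi$, and set the other rows to zero. The Bayes risk is at least $knB/(2p)$. By (5),
$$E\mathcal J(\beta)^2\le\frac{\tau^2k^{2/q-1}}{p}\sum_i\sum_{j\le k}U_{ij}^2=\frac{\tau^2k^{2/q}}p\le\tau^2.$$
Inequality (6) gives the last bound in (2). ∎

### B.4 Proof of Theorem 3 and Corollary 1

*Existence of well-spread designs.* Let $X$ have independent random signs as entries. Khintchine's inequality gives $E\|X\gamma\|_1\ge n\|\gamma\|/\sqrt2$. Symmetrization and contraction give
$$E\sup_{\|\gamma\|\le1}\big|\|X\gamma\|_1-E\|X\gamma\|_1\big|\le4\sqrt{np}.$$
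Also $E\|X\|_{\rm op}\le C\sqrt n$. For $n\ge Cp$, some realization therefore has $\|X\|_{\rm op}\le C\sqrt n$ and $\|X\gamma\|_1\ge n\|\gamma\|/2$ for all $\gamma$. Since $h_i\ge p/\|X\|_{\rm op}^2$, both inequalities in Definition 2 follow. Changing the signs of rows preserves them and makes the first column constant.

*Lower bounds.* Put $a=\sqrt L/(2d)$ and $k=\lfloor V/\sqrt L\rfloor\ge1$. Choose $k$ disjoint blocks of $N=M^{1/d}$ voxels, which is possible because $k\le V$. Independently in each block, let $\theta$ vanish with probability $1/2$, and otherwise have one uniformly placed entry equal to $a$. Let $\theta$ vanish outside the blocks. Then $\|D^T\theta\|_1\le2dka\le V$.

The quantity $b_f+v_f/n$ is a sum over coordinates. Consider one block, condition on $\theta$ outside it, and integrate out the noise outside it. This preserves the bias of the block and cannot raise its variance. Since $2\log(2n)\le a^2\le\frac12\log N$, Lemma 4 shows that the block contributes at least $a^2/40$ on average. Hence
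$$\bar r(K,1/n)\ge ka^2/40\ge cV\sqrt L.$$
Lemma 5 gives the lower bound for $R_{\rm DR}$. With $t=\min_ih_i\ge\max\{1,c_0p\}/n$, Lemma 5 and Theorem 1(a) give
$$R_{\rm RD}\ge r(K,t)\ge\frac{\bar r(K,1/n)}{\kappa(1/t)}\ge cV\sqrt{pL/n}.$$

*The risk of GFMR.* Assume only that $\|\mu D\|_1\le nV$. Write $\hat\mu-\mu=U\Delta$, and let $Z=U^T(Y-\mu)$, a standard Gaussian $p\times M$ matrix. Optimality in (P) gives
$$\|\Delta\|^2\le\langle Z,\Delta\rangle+\lambda\|\mu D\|_1-\lambda\|\hat\mu D\|_1. \tag{7}$$

For $d\ge3$, the rows $s_e$ of $D^\dagger$ have norm at most a constant depending only on $d$ [2, Proposition 6]. So, with probability at least $1-M^{-2}$, we have $\max_e\|Zs_e\|\le C\sqrt{p+L}$. Decompose $I=\mathbf 1\mathbf 1^T/M+DD^\dagger$, and apply Definition 2 to each column of $U\Delta D$. On this event, for a large enough constant in $\lambda$,
$$\langle Z,\Delta\rangle\le\frac{\|Z\mathbf 1\|}{\sqrt M}\|\Delta\|+\max_e\|Zs_e\|\sum_e\|(\Delta D)_{\cdot e}\|\le\frac{\|Z\mathbf 1\|}{\sqrt M}\|\Delta\|+\lambda\|(\hat\mu-\mu)D\|_1.$$
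Then (7) gives $\|\Delta\|^2\le\|Z\mathbf 1\|^2/M+4\lambda nV$. Off this event, (7) gives $\|\Delta\|^2\le\|Z\|^2+2\lambda nV$. Since $E\|Z\|^4\le3(pM)^2$, Cauchy–Schwarz yields
$$n^{-1}E\|\hat\mu-\mu\|^2\le3p/n+4\lambda V. \tag{8}$$
This holds for every $V>0$. It gives the stated bound because $V\ge1$.

*Remaining bounds.* Apply (8) to a single image with radius $V\sqrt{n/p}$, and rescale. This gives $B\le CV\sqrt{pL/n}$, and (2) then gives the upper bounds for $R_{\rm RD}$ and $R_{\rm DR}$.

If $L\ge p$, then (8) is at most $CV\sqrt{L/n}$. Theorem 2 gives $R_{\rm joint}\ge cR_{\rm DR}/\sqrt n\ge cV\sqrt{L/n}$. This proves the corollary. ∎

### B.5 Proof of Theorem 4

Normalize by setting $J_0=\sqrt{p/n}\,J$, with unit ball $K_0$, and $R_0=(n/p)R_{\rm joint}$. The class becomes $\sum_iJ_0(\mu_i)^2\le p$, and $r(K_0,1)=(n/p)B$.

**Upper bound.** Let $k=r(K_0,1)$. By Theorem 2, it suffices to show that $k/R_0\le CM^{1/3}(\log2M)^{2/3}$.

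Let $Z$ be a centered Gaussian image with $EJ_0(Z)^2\le1$ and covariance eigenvalues $c_j$. Take the rows of $\beta$ to be independent copies of $Z$. Then $\mu_i$ has the law of $\sqrt{h_i}\,Z$, so $E\mathcal J(\beta)^2\le1$. By (6),
$$R_0\ge c\sum_j\frac{c_j}{1+c_j}. \tag{9}$$
We make two choices of $Z$.

*First choice.* By Lemma 2, some finite $S\subset K_0$ has $r(S,1)\ge3k/4$. Let $u=\lceil\sqrt k/2\rceil$, so that $u-1\le k/2$. Projection onto a subspace $F$ has risk $\dim F+\operatorname{dist}(\theta,F)^2$. Hence every subspace of dimension at most $u-1$ is at distance at least $\sqrt k/2$ from some point of $S$.

Choose $x_1,\dots,x_u\in S$ spanning a parallelepiped of maximal volume. Each is then at distance at least $\sqrt k/2$ from the span of the others. Let $Z=u^{-1}\sum_jg_jx_j$ with independent standard normal $g_j$, so that $EJ_0(Z)^2\le1$. The nonzero $c_j$ are the eigenvalues of the Gram matrix of the $x_j/u$. The inverse of this matrix has diagonal entries at most $4u^2/k$. By (9) and Jensen's inequality,
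$$R_0\ge\frac{cu}{1+4u^2/k}\ge c\min\{k,\sqrt k\}. \tag{10}$$

*Second choice.* Let $\Pi$ be the Euclidean projection onto $K_0$, let $g\sim\mathcal N(0,I_M)$, and put $A=E[\Pi(g)g^T]=E\nabla\Pi(g)$. Then $\|A\|_{\rm op}\le1$.

For $\theta\in K_0$, the vector $z=(\Pi(\theta+g)-\theta)/2$ lies in $K_0$ and satisfies $2\|z\|^2\le\langle g,z\rangle$. Since $\Pi(g)$ maximizes $\langle g,\cdot\rangle-\|\cdot\|^2/2$ over $K_0$,
$$\|z\|^2\le\langle g,z\rangle-\|z\|^2/2\le\langle g,\Pi(g)\rangle.$$
Taking expectations gives $k\le4\operatorname{tr}A$.

Pisier's inequality [17, Chapter 2] states that, for any normed space $\mathcal X$ of dimension at most $M$, the projection onto Hermite degree one has norm at most $\Lambda=C\log2M$ on the Gaussian space $L^2(\mathcal X)$. Apply it to $\Pi$, in the quotient by the kernel of $J_0$. This gives $EJ_0(Ag)^2\le\Lambda^2$. With $Z=Ag/\Lambda$ and $\Lambda\ge1$, inequality (9) gives
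$$R_0\ge\frac{c\|A\|^2}{\Lambda^2}\ge\frac{c(\operatorname{tr}A)^2}{M\Lambda^2}\ge\frac{ck^2}{M\Lambda^2}. \tag{11}$$

Use (10) when $k\le(M\Lambda^2)^{2/3}$, and (11) otherwise. In both cases $k/R_0\le C(M\Lambda^2)^{1/3}$.

**Lower bound.** Now let $k=\lfloor\min\{p,M^{2/3}\}\rfloor$. Since $G(p,M)\ge1$, we may assume that $k$ exceeds a large absolute constant.

*The norm.* Let $N=\lceil e^k\rceil$ and $\rho=2k/\sqrt M$. Draw independent $g_1,\dots,g_N\sim\mathcal N(0,I_M)$, and put $x_l=\frac14\sqrt{k/M}\,g_l$. With positive probability both of the following hold.

1. For all $l\ne l'$, we have $\|x_l\|^2\le k/8$ and $\|x_l-x_{l'}\|^2\ge k/16$.
2. For every subspace $F$ of dimension at most $2k$, with orthogonal projection $P_F$, fewer than $M$ indices have $\|P_Fx_l\|>\rho$.

The first follows from chi-square tails and a union bound, because $M\ge k^{3/2}$. For the second, let the columns of $Q$ be any $M$ of the $g_l$. The function $\sup_F\|P_FQ\|$ is 1-Lipschitz in $Q$, and its mean is at most $\sqrt{2k}\,E\|Q\|_{\rm op}\le2\sqrt{2kM}$. It exceeds $6\sqrt{kM}$ with probability at most $e^{-4kM}$. There are at most $e^{2kM}$ choices of $Q$. So, with high probability, no $M$ indices all have $\|P_Fg_l\|>6\sqrt k$ for the same $F$.

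Let $K_0$ be the convex hull of the $\pm x_l$ and the Euclidean ball of radius $\rho$. Its dual norm is
$$J_0^*(y)=\max\{\rho\|y\|,\ \max_l|\langle x_l,y\rangle|\}.$$
Property 1 and Fano's inequality give $r(K_0,1)\ge ck$.

*The design.* Write $p=\sum_jp_j$ with integers $k\le p_j<2k$. Let $X$ be block diagonal. Block $j$ has $p_j$ columns and $4^kp_j$ rows, which list equally often all sign vectors with first entry 1. Let $U$ be $X$ with its columns normalized. All leverages equal $p/n$, and $\operatorname{span}(X)$ contains the constants. By Lemma 5,
$$(n/p)R_{\rm RD}\ge ck. \tag{12}$$

Let $\beta_1,\dots,\beta_{p_j}$ be the rows of $\beta$ in block $j$. Put $Z=p_j^{-1/2}\sum_t\sigma_t\beta_t$ and $\ell_j^2=EJ_0(Z)^2$. The constraint defining $\Theta$ is then $\sum_jp_j\ell_j^2\le p$.

*The rows of a block share a few vertices.* We claim that, for each integer $u\ge1$, some set of at most $u$ of the $x_l$ satisfies
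$$E\|PZ\|^2\le C\ell_j^2\Big(\rho^2+\frac{k\log2M}{u}\Big), \tag{13}$$
where $P$ projects onto the orthogonal complement of its span.

Select the set greedily. At any stage let $e=E\|PZ\|^2$ and $\omega=\max_lE\langle x_l,PZ\rangle^2$. The vector $PZ$ lies in a fixed subspace of dimension below $2k$. By property 2, all indices outside a fixed set of size less than $M$ have $|\langle x_l,PZ\rangle|\le\rho\|PZ\|$. The remaining inner products are Rademacher sums, so the sub-Gaussian maximal inequality applies to them. Therefore
$$e^2=(E\langle Z,PZ\rangle)^2\le\ell_j^2\,EJ_0^*(PZ)^2\le\ell_j^2(\rho^2e+C\omega\log2M).$$

If $e\le2\ell_j^2\rho^2$, stop. Otherwise $\omega\ge e^2/(2C\ell_j^2\log2M)$. Adding the maximizing $x_l$ lowers $e$ by $\omega/\|Px_l\|^2\ge\omega/k$. This raises $1/e$ by at least $1/(2C\ell_j^2k\log2M)$. After at most $u$ steps, (13) holds.

*The joint estimator.* In each block, use least squares over the matrices whose rows all lie in the span of at most $u$ of the $x_l$. This is a union of at most $e^{2ku}$ subspaces, each of dimension at most $2ku$.

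Let $\bar\beta$ be the best approximation to the block $\beta$ in this union. Let $\chi$ be the largest norm of the projection of the noise onto a sum of two of the subspaces. Then $E\chi^2\le Cku$. The least squares inequality gives
$$\|\hat\beta-\beta\|^2\le\|\bar\beta-\beta\|^2+2\chi\|\hat\beta-\bar\beta\|,$$
and hence $\|\hat\beta-\beta\|\le\|\bar\beta-\beta\|+2\chi$. Moreover $\|\bar\beta-\beta\|^2\le p_jE\|PZ\|^2$.

Take $u=\lceil\sqrt{k\log2M}\rceil$ and sum over the blocks. By (13) and $k^2/M\le\sqrt k$,
$$R_0\le C\Big(\frac{k^2}M+\frac{k\log2M}{u}+u\Big)\le C\sqrt{k\log2M}.$$
Together with (12), this gives $R_{\rm RD}/R_{\rm joint}\ge c\sqrt{k/\log2M}$. ∎
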